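\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ren}{\mathrm{Ren}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\alg}{\textup{\textsc{GhostTrack}}}

\title{Online Control of Unknown Nonlinear Systems via Ghost Tracking}
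\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader facing an adaptive agent usually does not know how the agent adapts, may not see the agent's state, and cannot restart the interaction. We show that $\sqrt T$ policy regret is attainable under all three handicaps, for arbitrary bounded adversarial losses on general state and action spaces. The one dynamical assumption is that, in each candidate model, a controller can fall in step with a benchmark policy at expected cost $\tau$. Strong local controllability and mixing are both special cases. For a class $\D$ of dynamics with eluder dimension $d$, and $N$ benchmark policies, we obtain regret $\widetilde O(\sqrt{\tau T(d\log|\D|+\log N)})$, and the dependence on $\tau$, $T$, $d$ and $N$ is optimal up to logarithms. The proof rests on a random restart rule under which the cost of a wrong model is \emph{quadratic} in its Hellinger error. The guarantee extends to misspecified and adversarially disturbed dynamics. For unknown strongly locally controllable systems with Gaussian noise, we obtain $\widetilde O(\sqrt T)$ regret over any finite-dimensional space of nonlinear maps, and the minimax rate $\widetilde\Theta(T^{(n+1)/(n+2)})$ over all Lipschitz maps on $n$ state and action coordinates. We also determine the minimax regret of steering a gradient descent learner of unknown type when the leader's payoffs are arbitrary.
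\end{abstract}

\section{Introduction}

\citet{BPR24} observed that many repeated Stackelberg problems are problems of nonlinear control, in which the state encodes the behavior of an agent. They showed that \emph{local controllability} can play the role that stability plays in online linear control. When the dynamics are known, it yields $O(\sqrt T)$ regret against the best fixed state for convex losses. For unknown dynamics, their guarantee needs approximate linearity in the action, small Lipschitz constants and a known near-stabilizing action. Disturbances are charged at their total magnitude, so persistent noise makes the bound linear in $T$.

This leaves a basic question for both Stackelberg optimization and online control. Can one compete with the best \emph{policy}, at the rate $\sqrt T$, on a single trajectory of an \emph{unknown nonlinear} system with adversarial losses? We answer it affirmatively, without assuming convexity, mixing, resets or an observed state. We require that each candidate model be \emph{trackable}: a controller who knew that model could imitate a benchmark policy running from a different history, at expected total cost $\tau$. Our results are as follows.
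\begin{itemize}
\item {\bf Unknown dynamics.} One algorithm, \alg, has regret $\widetilde O(\sqrt{\tau T(d\log|\D|+\log N)})$ for every trackable class $\D$ of eluder dimension $d$ and any $N$ history-dependent policies (Theorem~\ref{thm:main}). Theorem~\ref{thm:lower} gives lower bounds.
\item {\bf Disturbances and misspecification.} If each round of the true dynamics is within R\'enyi divergence $\epsilon^2$ of a fixed candidate, the extra regret scales as $\epsilon T$ (Theorem~\ref{thm:robust}). The benchmark runs in the true system and need not mix, so its path may have long since diverged from what that candidate predicts.
\item {\bf Local controllability.} In the strongly locally controllable model of \citet{BPR24} with Gaussian noise, regret is $\widetilde O(\sqrt T)$ for finite-dimensional classes (Theorem~\ref{thm:param}). For Lipschitz dynamics we find the minimax rate against all stationary policies (Theorem~\ref{thm:lip}).
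\item {\bf Steering learners.} Against a gradient descent opponent of unknown type with step size $T^{-1/2}$, the minimax regret for arbitrary leader payoffs is $\widetilde\Theta(T^{3/4})$ (Theorem~\ref{thm:steer}).
\end{itemize}

The algorithm simulates every pair of a candidate model and a policy, and repeatedly tracks one of these simulations, which we call \emph{ghosts}. Suppose it follows a ghost for $m$ rounds while the model has Hellinger error $\epsilon\approx T^{-1/2}$ per round. The real and predicted paths differ in law by about $\epsilon\sqrt m$, and without mixing this can cost $m\cdot\epsilon\sqrt m$. Balancing against the cost $\tau T/m$ of changing ghosts gives only $T^{2/3}$. The new step is to abandon a ghost at random, at \emph{twice} the rate that exponential weights would prescribe. The cost of model error then falls to $m\cdot(\epsilon\sqrt m)^2$, and the balance gives $\sqrt T$.

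These guarantees are statistical. Like exponential weights, the algorithm enumerates its hypotheses, and we make no claim of polynomial time for parametric classes. We also do not treat weak local controllability.

\subsection{Related Work}

\paragraph{Online control.} For linear systems with adversarial convex losses, \citet{ABHKS19} obtain $\widetilde O(\sqrt T)$ regret with known dynamics. With unknown dynamics, \citet{HKS20} obtain $\widetilde O(T^{2/3})$ under adversarial noise, and \citet{CCK22} obtain $\widetilde O(\sqrt T)$ under stochastic noise. For unknown nonlinear systems, \citet{KKLOS20} obtain $\sqrt T$ regret with episodic resets and with each cost announced before its episode. \citet{LPLLWS23} work on one trajectory with bandit feedback and obtain $\widetilde O(N^{1/3}T^{2/3})$ against the stabilizing controllers among $N$ candidates. We know of no published $\sqrt T$ guarantee for general unknown nonlinear dynamics with adversarial losses and no resets.

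\paragraph{Competing with stateful policies.} Adversarial losses on one trajectory of a known finite Markov decision process were studied under mixing by \citet{EKM09}, and under communication assumptions by \citet{CT21} and \citet{DLC22}; see \citet{MBGO26} for a recent comparison. Catching up with a simulated policy is the method of \citet{ELNS20}, \citet{CT21} and \citet{Xu26}, in each case with known or revealed dynamics. Trackability is a stochastic version of their conditions, and is also related to the value stability of \citet{RH08}. The word ``ghost'' is from \citet{FKT14}. Our restart rule modifies the shrinking dartboard algorithm of \citet{GVW10}, which \citet{ABS13} applied to mixing processes.

\paragraph{Model-based exploration.} We use the eluder dimension of \citet{RV13}, and likelihood-based elimination as in \citet{LCSJ22}. Chain rules for Hellinger distance appear in \citet{Jay09} and \citet{FKQR21}, and variance-dependent changes of measure in \citet{WOAKS24}. We prove the versions that we need.

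\section{Model and Preliminaries}\label{sec:model}

Actions and observations lie in standard Borel spaces, all maps are measurable, and $T\ge2$. In round $t$ we choose an action $x_t\in\X$ and observe
\[
y_t\sim D^*(h_{t-1},x_t),\qquad\text{where } z_t=(x_t,y_t)\text{ and }h_t=(z_1,\dots,z_t).
\]
The \emph{dynamics} $D^*$ may depend on the whole history, so hidden states are allowed. We write $u_t=(h_{t-1},x_t)$ for the input to the dynamics. We pay $f_t(z_t)\in[0,1]$, where the functions $f_t$ are fixed in advance by an adversary and $f_t$ is revealed after round $t$.

A \emph{policy} $\pi$ maps histories to distributions over actions, and $\PP^{D,\pi}$ is the law of $h_T$ when $\pi$ is run under dynamics $D$. We are given a finite class $\D$ of candidate dynamics and, for each $D\in\D$, a nonempty finite set $\Pi_D$ of benchmark policies. Let $M=\sum_D|\Pi_D|$. When $D^*\in\D$, our regret is
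\[
\Reg_T=\E\sum_{t=1}^T f_t(z_t)-\min_{\pi\in\Pi_{D^*}}\E^{D^*,\pi}\sum_{t=1}^T f_t(z_t).
\]
Infinite classes are handled by covering in Section~\ref{sec:local}.

Both restrictions on the losses are needed for $\sqrt T$ regret. Take two actions, the two constant policies, and $y_t=x_{t-1}$. If losses could react to our past actions, then $f_t(x,y)=\one[y=x_{t-1}]$ would force linear regret on the realized losses. If only $f_t(z_t)$ were revealed, the instance would encode bandits with switching costs, whose regret is $\widetilde\Omega(T^{2/3})$ \citep{DDKP14}.

\subsection{Trackable Dynamics}

Fix a function $c$ with $|f_t(z)-f_t(z')|\le c(z,z')$ for all $t$. The default $c(z,z')=\one[z\ne z']$ places no restriction on the losses, and all our examples use it.

\begin{definition}[Trackability]
For $\tau\ge1$, a pair $(D,\pi)$ is $\tau$-trackable if the following holds for all histories $h,g$ of any common length $s$. There is a randomized strategy, called the \emph{tracker}, whose continuation $(z_t)_{t>s}$ of $h$ under $D$ can be coupled with the continuation $(z'_t)_{t>s}$ of $g$ under $(D,\pi)$ so that
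\[
\E\sum_{t=s+1}^T c(z_t,z'_t)\le\tau .
\]
An instance is $\tau$-trackable if this holds for every $D\in\D$ and $\pi\in\Pi_D$.
\end{definition}

A tracker is designed for one candidate $D$, and nothing is assumed about its behavior under any other dynamics. To verify the definition, call a function $\mathsf s$ of the history a \emph{state} for $D$ if $\mathsf s(h_t)$ is determined by $(t,\mathsf s(h_{t-1}),z_t)$, and $D(h_{t-1},x)$ is determined by $(t,\mathsf s(h_{t-1}),x)$. Different candidates can have different state maps, so the learner need not know the true state.

\begin{proposition}\label{prop:meet}
Let $\mathsf s$ be a state for $D$. Suppose that for all histories $h,g$ of equal length at most $T-H$, some strategy started from $h$ produces after $H$ rounds a state whose law is within total variation distance $1-\alpha$ of the state produced by $\pi$ from $g$. Then $(D,\pi)$ is $(H/\alpha)$-trackable.
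\end{proposition}

This covers uniformly mixing Markov policies, by playing $\pi$ itself. It covers finite systems in which any state can be reached at exactly time $H$ with probability $\alpha$, by drawing a target from the desired law. It also covers agents who respond only to our last $H$ actions, by copying the actions of a simulation.

\subsection{Local Controllability vs.\ Trackability}

Let $\X\subset\R^{n_x}$ and $\Y\subset\R^{n_y}$ be convex and compact, where $\Y$ contains the origin and lies in the ball of radius $R$ around it. Following \citet{BPR24}, a continuous map $F:\X\times\Y\to\Y$ is \emph{strongly $\rho$-locally controllable} if, whenever $y,y'\in\Y$ and $\norm{y-y'}\le\rho$, some $x$ has $F(x,y)=y'$. We extend $F$ by $F(x,y)=F(x,\proj_\Y(y))$ and consider
\begin{equation}\label{eq:system}
y_t=F(x_t,y_{t-1})+w_t,\qquad y_0=0,
\end{equation}
where the noise terms $w_t$ are independent and identically distributed.

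\begin{proposition}\label{prop:local}
If $F$ is strongly $\rho$-locally controllable and $\E\norm{w_t}\le\rho/4$, then \eqref{eq:system} is $2\lceil 8R/\rho\rceil$-trackable with every policy.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:model}.

\subsection{Complexity of the Candidate Class}

Let $\Hel^2(P,Q)=1-\int\sqrt{dP\,dQ}\in[0,1]$ be the squared Hellinger distance. Let $\Ren(P\|Q)=\log\E_P[dP/dQ]$ be the R\'enyi divergence of order two. Recall that $\Hel$ is a metric and that $2\Hel^2\le\KL\le\Ren$.

\begin{definition}[Eluder Dimension]
The eluder dimension $d$ of $\D$ is the greatest length of a sequence of inputs $u_j$ and candidates $D_j$ for which there are $D^\circ\in\D$ and $\lambda\ge1/T$ such that, for every $j$,
\[
\sum_{i<j}\Hel^2\big(D_j(u_i),D^\circ(u_i)\big)\le\lambda<\Hel^2\big(D_j(u_j),D^\circ(u_j)\big).
\]
\end{definition}

The candidates in such a sequence differ from one another and from $D^\circ$, so $d<|\D|$ for every class.

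\section{No-Regret Algorithms for Trackable Dynamics}

Section~\ref{sec:alg} presents \alg\ and bounds its loss for an arbitrary rule of model elimination. We specialize the bound to unknown dynamics in Section~\ref{sec:unknown}, to disturbed dynamics in Section~\ref{sec:robust}, and to locally controllable systems in Section~\ref{sec:local}.

\subsection{Nonlinear Control via Ghost Tracking}\label{sec:alg}

A \emph{ghost} $i$ is a private simulation of a pair $(D_i,\pi_i)$, started from the empty history. Let $g^i_t$ be its history and $L_i(t)$ its cumulative loss after $t$ rounds. An \emph{elimination rule} uses the real history to produce nonempty sets $\D=\C_0\supseteq\C_1\supseteq\cdots$.

\begin{algorithm}[h]
\caption{Ghost Tracking (\alg).}
\begin{algorithmic}
\STATE Input: integers $1\le m\le T$ and $\ell\ge1$, and an elimination rule
\STATE Create $\ell$ independent ghosts for each of the $M$ pairs $(D,\pi)$
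\FOR{$t=1$ to $T$}
\IF{no phase is active}
\STATE Draw a ghost $i$ with probability proportional to $\one[D_i\in\C_{t-1}]\exp(-L_i(t-1)/m)$
\STATE Begin a phase using the tracker of $(D_i,\pi_i)$ for the histories $(h_{t-1},g^i_{t-1})$
\ENDIF
\STATE Play the tracker's action $x_t$, observe $y_t$ and $f_t$, and compute $\C_t$
\STATE Advance every ghost by one round, using fresh randomness
\STATE End the phase with probability $1-\exp(-2f_t(z_t)/m)$, and in any case after its $m$th round
\ENDFOR
\end{algorithmic}
\end{algorithm}

The tracker reads its ghost's history only at the start of the phase. Define the potential
\[
\Phi_t=-\log\Big(\frac1{\ell M}\sum_{i:\,D_i\in\C_t}e^{-L_i(t)/m}\Big).
\]
If $\widehat D_t$ is the candidate in use in round $t$, define the total model error
\[
\Err=\sum_{\text{phases}}\min\Big\{1,\ \sum_{t\in\text{phase}}\Hel^2\big(\widehat D_t(u_t),D^*(u_t)\big)\Big\}.
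\]

\begin{theorem}[Quadratic Cost of Model Error]\label{thm:master}
For any $\tau$-trackable instance, any elimination rule and any true dynamics $D^*$, whether or not $D^*\in\D$, the algorithm \alg\ satisfies
\[
\E\sum_{t=1}^T f_t(z_t)\le m\,\E\Phi_T+\frac{16\tau T}{m}+3000\,m\,\E\Err .
\]
\end{theorem}

We prove Theorem~\ref{thm:master} in Appendix~\ref{app:master}. The idea is that a phase which has accumulated loss $L$ survives with probability $G^2$, where $G=e^{-L/m}$. The potential, on the other hand, is driven by the mean of $G$ under the \emph{predicted} dynamics. Since $\E G^2=(\E G)^2+\mathrm{Var}(G)$, the survival probability carries a surplus equal to the variance. A Hellinger error $\delta$ moves the mean of $G$ by $O(\delta\sqrt{\mathrm{Var}(G)}+\delta^2)$, so the surplus absorbs all of it but $O(\delta^2)$.

\subsection{Unknown Dynamics}\label{sec:unknown}

Let $\Lambda_t(D)$ be the likelihood under $D$ of the first $t$ observations, given their inputs. The \emph{likelihood rule} with threshold $\beta$ sets
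\[
\C_t=\Big\{D\in\C_{t-1}:\ \Lambda_t(D)\ge e^{-\beta}\max_{D'\in\C_{t-1}}\Lambda_t(D')\Big\}.
\]

\begin{theorem}[Regret for Unknown Dynamics]\label{thm:main}
Consider a $\tau$-trackable instance with $D^*\in\D$, and let
\[
\Gamma=1+\log M+d\log(|\D|T)\log T.
\]
With $\ell=1$, a suitable $m$, and the likelihood rule with $\beta=3\log(|\D|T)$, the algorithm \alg\ has
\[
\Reg_T=O\big(\sqrt{\tau T\,\Gamma}\big),
\]
where the implied constant is absolute.
\end{theorem}

Each round takes $M$ simulation steps, $|\D|$ likelihood evaluations and one step of a tracker. For an agent who is one of $k$ trackable types, with any hidden state, and with $N$ policies per type, the bound is $\widetilde O(\sqrt{\tau T(k+\log N)})$. This is optimal up to logarithms.

\begin{theorem}[Regret Lower Bounds]\label{thm:lower}
For all integers $\tau\ge1$ and $N,k\ge2$, and all sufficiently large $T$, there are $\tau$-trackable instances on which every algorithm has worst-case regret
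\begin{enumerate}
\item $\Omega(\sqrt{\tau T\log N})$, with known dynamics and $N$ policies;
\item $\Omega(\sqrt{\tau Tk})$, with $k$ candidates, one policy per candidate and a fixed known loss.
\end{enumerate}
\end{theorem}

\subsection{Adversarial Disturbances and Misspecification}\label{sec:robust}

Say that $D^*$ is \emph{within budget $K$} of $D^\circ$ if $\sum_{t=1}^T\Ren(D^*(u_t)\|D^\circ(u_t))\le K$ along every trajectory. The deviation may depend on the history, and $D^*$ need not be trackable.

\begin{theorem}[Regret for Disturbed Dynamics]\label{thm:robust}
Consider a $\tau$-trackable instance, and let $D^*$ be within a known budget $K$ of an unknown $D^\circ\in\D$. With suitable parameters, the regret of \alg\ against the policies in $\Pi_{D^\circ}$, run under $D^*$, is
\[
O\Big(\sqrt{\tau T\,(\Gamma+K+dK\log T)}\Big).
\]
\end{theorem}

Here the algorithm uses exponentially many ghosts per pair. Their combined weight then competes with every path law that is close to $\PP^{D^\circ,\pi}$ in relative entropy. Theorems~\ref{thm:main}--\ref{thm:robust} are proved in Appendix~\ref{app:unknown}.

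\subsection{Locally Controllable Dynamics}\label{sec:local}

Consider \eqref{eq:system} with an unknown strongly $\rho$-locally controllable map $F^*$ and noise $w_t\sim\mathcal N(0,\sigma^2I)$, where $0<\sigma\sqrt{n_y}\le\rho/4$. All parameters other than $F^*$ are known. Let $\tau=2\lceil8R/\rho\rceil$.

\begin{theorem}[Finite-Dimensional Classes]\label{thm:param}
Suppose $F^*$ lies in a known $p$-dimensional linear space of maps. Allow a further disturbance $v_t=v_t(h_{t-1},x_t)$ to be added in \eqref{eq:system}, with $\sum_t\norm{v_t}^2\le E$ for a known $E\ge0$. For arbitrary losses in $[0,1]$ and any $N$ policies, \alg\ has regret
\[
\widetilde O\Big(\sqrt{\tau T\,(p^2+\log N+pE/\sigma^2)}\Big),
\]
where $\widetilde O$ hides logarithms of $T$, $p$ and $R/\sigma$.
\end{theorem}

The maps may be arbitrarily nonlinear in both action and state, and no stabilizing action is given. We can also drop the parametric assumption and the restriction to finitely many policies.

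\begin{theorem}[Lipschitz Dynamics]\label{thm:lip}
Let $n=n_x+n_y$, and suppose $F^*$ and the losses are $L$-Lipschitz. Against all randomized stationary policies $x_t\sim\pi(y_{t-1})$, the algorithm \alg\ has regret
\[
\widetilde O\big(T^{(n+1)/(n+2)}\big),
\]
with all parameters other than $T$ treated as constants. For every $n_x\ge n_y\ge1$ there is a choice of these parameters for which every algorithm has worst-case regret $\Omega(T^{(n+1)/(n+2)})$, even for a fixed known loss.
\end{theorem}

Thus adversarial losses do not change the minimax exponent. Both theorems are proved in Appendix~\ref{app:local}.

\section{Applications for Online Stackelberg Optimization}

\subsection{Online Performative Prediction}

Let $x_t$ be a deployed classifier, and let $y_t$ be the observed location parameter of a population that reacts according to \eqref{eq:system}. Data are distributed as $y_t+\xi$ for a known random vector $\xi$, and our loss is $f_t(x,y)=\E\,\phi_t(x,y+\xi)$ for an adversarial $\phi_t$ with values in $[0,1]$. This is a noisy version of the performative model of \citet{BPR24} with immediate distribution updates.

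Their guarantee requires a known update map, convex losses and a linear structure on the stable classifiers. Theorem~\ref{thm:param} gives $\widetilde O(\sqrt T)$ regret for an unknown strongly locally controllable update map from a finite-dimensional space. The losses may be nonconvex, such as classification error, and the benchmark may include retraining rules that react to the population's history.

\subsection{Steering Learners in Online Games}\label{sec:steer}

We play mixed strategies $x_t$ against an opponent who runs projected gradient ascent,
\[
q_{t+1}=\proj_\Delta\big(q_t+\theta' B^\top x_t\big),
\]
over the simplex $\Delta$ of its actions. As in \citet{BPR24}, the convex hull of the rows of $B$ contains the unit ball. The opponent's type $(B,\theta',q_1)$ is an unknown member of a list of $k$ types, each with $\theta'\ge\theta$, where $\theta\in(0,1]$. We see only a sampled action $y_t\sim q_t$. Our loss is $1-x_t^\top A_te_{y_t}$, where the matrices $A_t$ have arbitrary entries in $[0,1]$.

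\begin{theorem}[Regret Minimization in Online Games]\label{thm:steer}
Against any $N$ adaptive strategies per type, \alg\ has regret
\[
O\Big(\sqrt{T\theta^{-1}\big(k\log^2(kT)+\log N\big)}\Big).
\]
If $\theta T$ exceeds an absolute constant, there is an instance with $k=1$ and $N=2$ on which every algorithm has worst-case regret $\Omega(\sqrt{T\theta^{-1}})$.
\end{theorem}

For $\theta=T^{-1/2}$ and fixed $k$ and $N$, the minimax rate is therefore $\widetilde\Theta(T^{3/4})$. \citet{BPR24} obtain $O(\sqrt T)$ when the leader's payoff depends essentially only on the opponent's action, and they allow $B$ to drift provided it is revealed. The lower bound shows that some such restriction on payoffs is needed for $\sqrt T$ policy regret. The proof is in Appendix~\ref{app:steer}.

\clearpage
\appendix

\section{Omitted Proofs for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Proposition~\ref{prop:meet}]
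The tracker keeps a private history, initially $g$, and works in attempts of $H$ rounds. In each attempt it plays the strategy supplied by the hypothesis for the current real and private histories. These $H$ real rounds can be coupled with $H$ rounds of $(D,\pi)$ from the private history so that the final states agree with probability at least $\alpha$: take a maximal coupling of the final states, and then draw each path given its final state. After the attempt, the tracker extends its private history by sampling from this coupling, conditionally on the real rounds.

If the states differ, it makes another attempt. If they agree, it thereafter applies $\pi$ to the private history and appends each real pair $z_t$ to that history. The states then continue to agree, so each appended observation has the law that $D$ prescribes for the private history. In an attempt cut short by the horizon, the tracker plays arbitrarily and simulates the private history independently.

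Every extension of the private history has the correct conditional law, so this history is a continuation of $g$ under $(D,\pi)$. It differs from the real continuation only during attempts, and the expected number of attempts is at most $1/\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $\delta_0=2R$ and $\delta_j=(\delta_{j-1}-\rho)_++\norm{w_j}$. Then
\[
0\le\delta_j\le\delta_{j-1}-\rho\one[\delta_{j-1}>\rho]+\norm{w_j}.
\]
Summing over $j\le H_0=\lceil8R/\rho\rceil$ gives $\rho\sum_{j\le H_0}\Pr(\delta_{j-1}>\rho)\le2R+H_0\rho/4\le H_0\rho/2$. Hence some $H\le H_0$ has $\Pr(\delta_{H-1}\le\rho)\ge1/2$.

We apply Proposition~\ref{prop:meet} with this $H$, taking the last observation as the state and numbering rounds from the end of $h$. Privately simulate $\pi$ from $g$ up to its $H$th action, and let $\mu=F(x'_H,y'_{H-1})\in\Y$. In each real round, choose $x$ so that $F(x,y)$ is the point reached by moving from $\proj_\Y(y)$ a distance $\rho$ toward $\mu$, stopping at $\mu$ if it is closer. Such an action exists by convexity and local controllability.

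Projection is nonexpansive, so by induction the projected real state after $j$ rounds is within $\delta_j$ of $\mu$. With probability at least $1/2$, therefore, $F(x_H,y_{H-1})=\mu$. Use the same noise $w_H$ in the last real and simulated rounds. The two final states then agree with probability at least $1/2$, so we may take $\alpha=1/2$.
\end{proof}

\section{Analysis for \alg}\label{app:master}

\begin{lemma}\label{lem:square}
For probability measures $P,\widehat P$ and any function $G$ with values in $[0,1]$,
\[
(\E_{\widehat P}G)^2\le\E_P[G^2]+12\,\Hel^2(P,\widehat P).
\]
\end{lemma}

\begin{proof}
Let $p,\hat p$ be densities, and let $\delta^2=\int(\sqrt{\hat p}-\sqrt p)^2=2\Hel^2(P,\widehat P)$. Let $\mu,\hat\mu$ be the two means of $G$, and let $V=\mathrm{Var}_P(G)$. Since $\hat p-p=(\sqrt{\hat p}-\sqrt p)^2+2\sqrt p(\sqrt{\hat p}-\sqrt p)$, Cauchy--Schwarz gives
\[
\hat\mu-\mu=\int(G-\mu)(\hat p-p)\le\delta^2+2\delta\sqrt V.
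\]
As $0\le\hat\mu+\mu\le2$, we get $\hat\mu^2-\mu^2\le2\delta^2+4\delta\sqrt V\le6\delta^2+V$. Finally, $\mu^2+V=\E_P[G^2]$.
\end{proof}

\begin{lemma}\label{lem:chain}
Draw a random seed, which determines a strategy and dynamics $\widehat D$. Run the strategy for $J$ rounds from a fixed history. Let $P$ and $\widehat P$ be the joint laws of the seed and these rounds under $D^*$ and under $\widehat D$. With $\epsilon_t=\Hel^2(\widehat D(u_t),D^*(u_t))$,
\[
\Hel^2(P,\widehat P)\le22\,q,\qquad\text{where } q=\E_P\min\Big\{1,\sum_{t=1}^J\epsilon_t\Big\}.
\]
\end{lemma}

\begin{proof}
All expectations are under $P$. Let $r_t$ be the square root of the ratio of the densities of $\widehat D(u_t)$ and $D^*(u_t)$ at $y_t$. Let $W_t=r_1\cdots r_t$ and $W_0=1$. Given the seed and $u_t$, the variable $r_t$ has mean $1-\epsilon_t$ and second moment at most $1$. Also, $\Hel^2(P,\widehat P)=1-\E W_J$.

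Let $\nu$ be the first $t$ with $W_t\ge2$ or $\sum_{j\le t}\epsilon_j\ge1$, and let $\nu=J$ if there is none. Then $\sum_{t\le\nu}\epsilon_t\le2\min\{1,\sum_{t\le J}\epsilon_t\}$, so
\[
\gamma:=1-\E W_\nu=\E\sum_{t\le\nu}W_{t-1}\epsilon_t\le4q.
\]
Since $W_t^2$ is a supermartingale, $\E(W_\nu-1)^2\le2-2\E W_\nu=2\gamma$.

If $\nu<J$, then either $W_\nu\ge2$, in which case $W_\nu\le2(W_\nu-1)^2$, or $W_\nu<2$ and $\sum_t\epsilon_t\ge1$. The latter event has probability at most $q$. Using $W_J\ge0$, we conclude that
\[
1-\E W_J\le\gamma+\E\big[W_\nu\one[\nu<J]\big]\le\gamma+4\gamma+2q\le22q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
Suppose a phase begins in round $s+1$, and condition on everything up to the end of round $s$. Let $p_i$ be the probability of drawing ghost $i$, let $s'=\min\{s+m,T\}$, and let $\zeta\le s'$ be the last round of the phase.

\emph{Step 1: the potential.} For $s\le t\le s'$, define
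\[
a_t=\sum_ip_i\,\E\,e^{-(L_i(t)-L_i(s))/m},\qquad\psi_t=-\log a_t.
\]
Under our conditioning these are fixed numbers, with $0=\psi_s\le\dots\le\psi_{s'}\le1$. Since $\C_\zeta\subseteq\C_s$,
\[
\Phi_\zeta-\Phi_s\ge-\log\sum_ip_i\,e^{-(L_i(\zeta)-L_i(s))/m}.
\]
The phase does not read the ghosts after round $s$, so $\zeta$ is independent of their continuations. Jensen's inequality, applied given $\zeta$, yields
\begin{equation}\label{eq:potential}
\E[\Phi_\zeta-\Phi_s]\ge\E\psi_\zeta.
\end{equation}

\emph{Step 2: the survival probability.} We may generate the phase by first running the tracker through round $s'$, and then tossing the stopping coins to truncate this run. Let $P$ be the law of the full run under $D^*$. Its seed consists of the index $i$ and the tracker's randomness. Let $\widehat P$ be the corresponding law when the tracker runs under its own candidate $D_i$. Put
\[
G_t=\exp\Big(-\frac1m\sum_{j=s+1}^tf_j(z_j)\Big),\qquad S_t=\E_P[G_t^2].
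\]
Given the full run, round $t\in(s,s']$ belongs to the phase with probability $G_{t-1}^2$. Hence $\Pr(\zeta\ge t)=S_{t-1}$.

The function $e^{-x/m}$ is $(1/m)$-Lipschitz on $x\ge0$. Trackability, applied for each $i$, therefore gives $\E_{\widehat P}G_t\ge a_t-\tau/m$, and so $a_t^2\le(\E_{\widehat P}G_t)^2+2\tau/m$. By Lemma~\ref{lem:square},
\begin{equation}\label{eq:survival}
S_t\ge a_t^2-\kappa\quad(s\le t\le s'),\qquad\text{where }\kappa=\frac{2\tau}m+12\Hel^2(P,\widehat P).
\end{equation}

\emph{Step 3: the loss of one phase.} Let $\mathcal L=\sum_{t=s+1}^{s'}\E_P[G_{t-1}^2f_t(z_t)]$ be the expected loss of the phase. Since $1-e^{-x}\ge x-x^2/2$ for $x\ge0$, and the sum has at most $m$ terms,
\[
1-S_{s'}=\sum_{t=s+1}^{s'}\E_P\big[G_{t-1}^2(1-e^{-2f_t(z_t)/m})\big]\ge\frac2m(\mathcal L-1).
\]
Since $1-e^{-x}\le x$, we also have $a_{t-1}^2-a_t^2\le2a_{t-1}^2(\psi_t-\psi_{t-1})$. Using \eqref{eq:survival} twice, together with $\psi_{s'}\le1$,
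\[
\E\psi_\zeta=\sum_{t=s+1}^{s'}S_{t-1}(\psi_t-\psi_{t-1})\ge\frac{1-a_{s'}^2}2-\kappa\ge\frac{1-S_{s'}}2-\frac{3\kappa}2.
\]
Combining the last two displays with \eqref{eq:potential} gives
\begin{equation}\label{eq:phase}
\mathcal L\le m\,\E[\Phi_\zeta-\Phi_s]+3\tau+1+18m\,\Hel^2(P,\widehat P).
\end{equation}

\emph{Step 4: summing over phases.} Given the full run, the phase reaches round $s'$ with probability at least $e^{-2}$. So the quantity $q$ of Lemma~\ref{lem:chain} is at most $e^2$ times the phase's expected contribution to $\Err$. As $18\cdot22e^2<3000$, the last term of \eqref{eq:phase} is at most $3000m$ times that expected contribution.

In expectation at most $2T/m$ phases end by a coin toss. At most $T/m$ end by reaching length $m$, and at most one ends at the horizon. The expected number of phases is thus at most $4T/m$. Now multiply \eqref{eq:phase} by the indicator that a phase begins in round $s+1$, take expectations, and sum over $s$. The potential telescopes from $\Phi_0=0$, and $3\tau+1\le4\tau$.
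\end{proof}

\section{Unknown Dynamics: Proofs for Theorems~\ref{thm:main}--\ref{thm:robust}}\label{app:unknown}

We first bound $\Err$ under the likelihood rule, and then bound $\Phi_T$.

\begin{lemma}\label{lem:error}
Let $D^*$ be within budget $K$ of $D^\circ\in\D$, and let $b=\log(|\D|T)$. Under the likelihood rule with $\beta=3b+K$, we have $\Pr(D^\circ\notin\C_T)\le2/T$ and
\[
\E\Err=O\big(1+K+d(b+K)\log T\big).
\]
\end{lemma}

\begin{proof}
Write $\Hel_t^2(D,D')$ for $\Hel^2(D(u_t),D'(u_t))$. The processes
\[
\sqrt{\frac{\Lambda_t(D)}{\Lambda_t(D^*)}}\,\exp\Big(\sum_{j\le t}\Hel_j^2(D,D^*)\Big)
\quad\text{and}\quad
\frac{\Lambda_t(D^*)}{\Lambda_t(D^\circ)}\,\exp\Big(-\sum_{j\le t}\Ren\big(D^*(u_j)\|D^\circ(u_j)\big)\Big)
\]
are nonnegative supermartingales starting at $1$. By Ville's inequality and a union bound, with probability at least $1-2/T$ we have, for all $t$ and all $D\in\D$,
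\begin{equation}\label{eq:good}
\frac12\log\frac{\Lambda_t(D)}{\Lambda_t(D^*)}+\sum_{j\le t}\Hel_j^2(D,D^*)\le b,
\qquad
\log\frac{\Lambda_t(D^*)}{\Lambda_t(D^\circ)}\le K+b.
\end{equation}
Since $\Err\le T$, the failure event contributes at most $2$ to $\E\Err$. Assume \eqref{eq:good} from now on.

The two inequalities give $\log(\Lambda_t(D)/\Lambda_t(D^\circ))\le\beta$, so $D^\circ$ is never eliminated. Every $D\in\C_t$ therefore has $\Lambda_t(D)\ge e^{-\beta}\Lambda_t(D^\circ)\ge e^{-\beta-K-b}\Lambda_t(D^*)$. It follows that
\[
\sum_{j\le t}\Hel_j^2(D,D^*)\le b+\frac{\beta+K+b}2=\beta.
\]

Call round $t$ \emph{counted} if the errors $\Hel_j^2(\widehat D_t,D^*)$ over the earlier rounds $j$ of its phase sum to less than $1$. Then $\Err\le\sum_{t\text{ counted}}\Hel_t^2(\widehat D_t,D^*)$. Put $e_{t,j}=\Hel_j^2(\widehat D_t,D^\circ)$. The triangle inequality and the bound $\sum_j\Hel_j^2(D^*,D^\circ)\le K/2$ give
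\[
\Err\le2\sum_{t\text{ counted}}e_{t,t}+K,
\qquad
\sum_{j<t}e_{t,j}\le B:=2(\beta+1)+K\quad\text{for counted }t.
\]

We finish with the counting argument of \citet{RV13}. Fix $\lambda\ge1/T$ and take $\lfloor B/\lambda\rfloor+1$ empty buckets. Process the counted rounds with $e_{t,t}>\lambda$ in order. Place each such $t$ in a bucket whose current members $j$ satisfy $\sum_je_{t,j}\le\lambda$. Such a bucket exists, since otherwise $\sum_{j<t}e_{t,j}>B$. Each bucket is a sequence as in the definition of eluder dimension, so at most $d(B/\lambda+1)$ rounds are placed. Hence
\[
\sum_{t\text{ counted}}e_{t,t}\le1+\int_{1/T}^1d\,(B/\lambda+1)\,\mathrm d\lambda\le1+d+dB\log T.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
Suppose $\Pr(D^\circ\notin\C_T)\le2/T$, and let $\pi\in\Pi_{D^\circ}$. For every $\ell\ge1$,
\[
m\,\E\Phi_T\le\E^{D^\circ,\pi}\sum_tf_t(z_t)+m\log M+2.
\]
If $\ell\ge e^{2T/m}$, then for every probability law $Q$ on trajectories,
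\[
m\,\E\Phi_T\le\E_Q\sum_tf_t(z_t)+m\big(1+\log M+\KL(Q\|\PP^{D^\circ,\pi})\big)+2.
\]
\end{lemma}

\begin{proof}
Let $\widehat Z$ be the average of $e^{-L_i(T)/m}$ over the $\ell$ ghosts of $(D^\circ,\pi)$, and let $Z=\E\widehat Z$. These ghosts are independent with law $\PP^{D^\circ,\pi}$. Some pair always survives, so $\Phi_T\le\log M+T/m$. Since $\widehat Z\le1$, we obtain
\[
\Phi_T\le\log M-\log\widehat Z+\frac Tm\one[D^\circ\notin\C_T].
\]
By convexity, $-m\log\widehat Z$ is at most the average loss of these ghosts. This proves the first claim.

For the second, both $Z$ and $\widehat Z$ lie in $[e^{-T/m},1]$, so
\[
\E|\log\widehat Z-\log Z|\le e^{T/m}\,\E|\widehat Z-Z|\le e^{T/m}/\sqrt\ell\le1.
\]
The Gibbs variational inequality gives $-\log Z\le\frac1m\E_Q\sum_tf_t(z_t)+\KL(Q\|\PP^{D^\circ,\pi})$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:robust}]
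Let $\Gamma_K=\Gamma+K+dK\log T$. If $\tau\Gamma_K\ge T$, the claimed bound is trivial. Otherwise take $m=\lceil\sqrt{\tau T/\Gamma_K}\rceil$, noting that $1\le\sqrt{\tau T/\Gamma_K}\le T$, and use the threshold of Lemma~\ref{lem:error}.

For Theorem~\ref{thm:main}, set $K=0$ and $D^\circ=D^*$, and use the first part of Lemma~\ref{lem:compare}. For Theorem~\ref{thm:robust}, take $\ell=\lceil e^{2T/m}\rceil$ and use the second part with $Q=\PP^{D^*,\pi}$. The chain rule for relative entropy gives $\KL(Q\|\PP^{D^\circ,\pi})\le K$. In both cases, Theorem~\ref{thm:master} and Lemma~\ref{lem:error} bound the regret by $O(m\Gamma_K+\tau T/m)=O(\sqrt{\tau T\Gamma_K})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Divide time into blocks of length $\tau$, of which $J=\lfloor T/\tau\rfloor$ are complete. A final incomplete block changes regret by at most $\tau$. In both instances, an observation is generated from the first action of each block and is repeated for the rest of the block. The benchmark policies are constant. A tracker that plays the same constant action can be coupled to agree with the policy from the next block onward, so the instances are $\tau$-trackable.

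For part 1, let there be $N$ actions, and let the observation equal the first action of the block. In each block, assign each observation an independent fair bit as its loss. Any algorithm has expected loss $\tau J/2$ over the complete blocks. By the central limit theorem, for large $J$ the best of the $N$ constant policies has expected loss $\tau(J/2-\Omega(\sqrt{J\log N}))$.

For part 2, let there be $k$ actions. Under candidate $j$, the observation is a bit with mean $1/2-\epsilon\one[x=j]$, and the benchmark always plays $j$. The loss is the observed bit. This is a $k$-armed bandit with $J$ pulls and with losses scaled by $\tau$. For $J\ge k$, $\epsilon=\frac14\sqrt{k/J}$ and a uniformly random $j$, every bandit algorithm has expected regret $\Omega(\sqrt{kJ})$ against arm $j$ \citep[proof of Theorem~5.1]{ACFS02}.
\end{proof}

\section{Locally Controllable Dynamics: Proofs for Section~\ref{sec:local}}\label{app:local}

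We identify each map with its dynamics \eqref{eq:system}. Every candidate below is strongly $\rho$-locally controllable, so Proposition~\ref{prop:local} gives $\tau$-trackability. For Gaussians with covariance $\sigma^2I$ and means differing by $v$,
\[
\Ren=\norm v^2/\sigma^2,\qquad\Hel^2=\varphi(\norm v^2),\quad\text{where }\varphi(a)=1-e^{-a/(8\sigma^2)}.
\]

\subsection{Finite-Dimensional Classes}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
Let $\D$ be a maximal $(\sigma/\sqrt T)$-separated set, in the supremum norm, among the strongly $\rho$-locally controllable maps of the given space. These maps have norm at most $R$, so $|\D|\le(1+2R\sqrt T/\sigma)^p$. The true dynamics are within budget $K=2+2E/\sigma^2$ of the candidate nearest to $F^*$. By Theorem~\ref{thm:robust}, it suffices to show that $d=\widetilde O(p)$.

Take an eluder sequence of length $d\ge1$ at level $\lambda\in[1/T,1)$. Regard each input $u_j$ as a point of $\X\times\Y$. Put $g_j=F_j-F^\circ$ and $a=\varphi^{-1}(\lambda)\ge8\sigma^2/T$. Since $\varphi$ is increasing and subadditive,
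\[
\sum_{i<j}\norm{g_j(u_i)}^2\le a<\norm{g_j(u_j)}^2.
\]
Restrict all maps to $u_1,\dots,u_d$. On the resulting space, of dimension at most $p$, define the positive definite quadratic forms
\[
V_0(g)=\frac a{4R^2d}\sum_{i\le d}\norm{g(u_i)}^2,\qquad V_j(g)=V_0(g)+\sum_{i\le j}\norm{g(u_i)}^2.
\]
As $\norm{g_j}_\infty\le2R$, we have $V_{j-1}(g_j)\le2a$, and so $V_j(g_j)\ge\frac32V_{j-1}(g_j)$. Also $V_j\succeq V_{j-1}$, so $\det V_j\ge\frac32\det V_{j-1}$. But $V_d=(1+4R^2d/a)V_0$. Therefore $(3/2)^d\le(1+R^2Td/\sigma^2)^p$, which gives $d=O(p\log(2+pRT/\sigma))$.
\end{proof}

\subsection{Lipschitz Dynamics}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lip}]
Set $\epsilon=T^{-1/(n+2)}$, so that $T\epsilon^2=\epsilon^{-n}$. Take $m=\lceil1/\epsilon\rceil$ and $\ell=\lceil e^{2T/m}\rceil$. Let $\D$ be a maximal $\epsilon$-separated set, in the supremum norm, of $L$-Lipschitz strongly $\rho$-locally controllable maps. Rounding the values of these maps on a grid of spacing $\Theta(\epsilon)$ shows that $\log|\D|=\widetilde O(\epsilon^{-n})$. Fix $F^\circ\in\D$ within $\epsilon$ of $F^*$.

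\emph{Step 1: elimination.} Partition $\X\times\Y$ into $O(\epsilon^{-n})$ cells of diameter at most $\epsilon$. Round $t$ visits the cell containing $(x_t,\proj_\Y(y_{t-1}))$, which is determined before $w_t$ is drawn. By Gaussian tail bounds and a union bound, there is a constant $C$ for which the following holds with probability at least $1-1/T$. Whenever a cell has been visited $j\ge1$ times, the mean observation from those visits is within $C(\epsilon+\sqrt{(\log T)/j})$ of both $F^*$ and $F^\circ$ throughout the cell.

We eliminate each candidate that fails this test in some cell, unless no candidate would remain. On the event above, $F^\circ$ survives. Each survivor then has squared Hellinger error $O(\epsilon^2+(\log T)/(1+j))$ on a cell visited $j\ge0$ times. Suppose a phase makes $\nu_c$ visits to each cell $c$, which had $j_c$ visits before the phase. Its contribution to $\Err$ is
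\[
O\Big(\epsilon^2\sum_c\nu_c+\log T\sum_c\min\Big\{1,\frac{\nu_c}{1+j_c}\Big\}\Big).
\]
Since $\min\{1,v\}\le2\log(1+v)$, the minima for one cell sum over all phases to at most $2\log(1+T)$. Thus $\E\Err=\widetilde O(\epsilon^{-n})$.

\emph{Step 2: the ghost policy.} Tile $\R^{n_y}$ by cubes of side $\epsilon$, and fix an $\epsilon$-net in $\X$ of size $A=O(\epsilon^{-n_x})$. The \emph{context} of round $t\ge2$ is the cube containing $y_{t-1}$, and round $1$ has a context of its own. Each candidate is given the single policy $\pi_0$, which follows Laplace's rule. If the current context has occurred $j$ times before, it plays a net point used in $j'$ of those rounds with probability $(j'+1)/(j+A)$.

Within one context, this rule gives an action sequence with counts $j_1,\dots,j_A$ and length $j$ the probability
\[
\binom{j+A-1}{A-1}^{-1}\binom{j}{j_1,\dots,j_A}^{-1}.
\]
This is at least $(T+1)^{-A}$ times its probability under any i.i.d.\ law.

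\emph{Step 3: the comparison law.} Fix a stationary policy $\pi$. We define two processes $(\tilde x_t,y_t,\tilde y_t)_{t\le T}$. In both, $y_0=\tilde y_0=0$, the action $\tilde x_t$ is drawn from $\pi(\tilde y_{t-1})$, and $x_t$ denotes the net point nearest to $\tilde x_t$.
\begin{enumerate}
\item In the first, $\tilde y_t=F^*(\tilde x_t,\tilde y_{t-1})+w_t$, and $y_t$ is uniform in the cube of $\tilde y_t$.
\item In the second, $y_t=F^\circ(x_t,y_{t-1})+w_t$, and $\tilde y_t$ is uniform in the cube of $y_t$.
\end{enumerate}
Let $Q$ be the law of $(x_t,y_t)_{t\le T}$ in the first process. There $(\tilde x_t,\tilde y_t)_{t\le T}$ has law $\PP^{F^*,\pi}$, so the Lipschitz property of the losses gives
\[
\E_Q\sum_tf_t(z_t)\le\E^{F^*,\pi}\sum_tf_t(z_t)+O(T\epsilon).
\]
In the second process, $(x_t,y_t)_{t\le T}$ has law $\PP^{F^\circ,\bar\pi}$ for a policy $\bar\pi$ whose action distribution depends only on the context.

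Condition on the past and on $\tilde x_t$. The means $\mu^*=F^*(\tilde x_t,\tilde y_{t-1})$ and $\mu^\circ=F^\circ(x_t,y_{t-1})$ differ by $O(\epsilon)$. Both conditional densities of $(y_t,\tilde y_t)$ are positive exactly on the pairs that share a cube. The logarithm of the ratio of the first to the second is
\[
\chi=\frac{\norm{y_t-\mu^\circ}^2-\norm{\tilde y_t-\mu^*}^2}{2\sigma^2}.
\]
Under the first process, $|\chi|=O(\epsilon(1+\norm{w_t}))$ and $\E e^{-\chi}=1$. Hence
\[
\E\chi=\E[e^{-\chi}-1+\chi]\le\E[\chi^2e^{|\chi|}]=O(\epsilon^2).
\]
The chain rule and data processing now give $\KL(Q\|\PP^{F^\circ,\bar\pi})=O(T\epsilon^2)$.

By Step 2, replacing $\bar\pi$ with $\pi_0$ raises this relative entropy by at most $A\log(T+1)$ times the expected number of contexts visited under $Q$. That number is $\widetilde O(\epsilon^{-n_y})$, because in expectation at most one $\tilde y_t$ lies outside a ball of radius $R+O(\sqrt{\log T})$. Thus $\KL(Q\|\PP^{F^\circ,\pi_0})=\widetilde O(\epsilon^{-n})$.

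Theorem~\ref{thm:master} and Lemma~\ref{lem:compare} bound the regret against $\pi$ by $\widetilde O(m\epsilon^{-n}+T/m+T\epsilon)=\widetilde O(T\epsilon)$, uniformly in $\pi$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lip}]
We embed the usual construction for Lipschitz contextual bandits \citep{Sli14} in a controllable system. Let $\X=[-1,1]^{n_x}$, $\Y=[-1,1]^{n_y}$, $\sigma=1$, $\rho=4\sqrt{n_y}$ and $L=2$. Let $\epsilon=1/\lceil CT^{1/(n+2)}\rceil$ for a large constant $C$.

Divide $[-\frac12,\frac12]^{n_y}$ and $[-\frac12,\frac12]^{n_x}$ into open cubes of side $\epsilon$. For each state cube $c$, draw an action cube $a(c)$ uniformly and independently. Let $b(x,y)$ be the distance from $(x,y)$ to the complement of $\bigcup_ca(c)\times c$. Then $b$ is $1$-Lipschitz and $0\le b\le\epsilon/2$. With superscripts denoting coordinates, define
\[
F(x,y)=\big(x^1-b(x,y),\,x^2,\dots,x^{n_y}\big).
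\]
This map is $2$-Lipschitz and takes values in $\Y$. For each $y$ it is onto $\Y$, by the intermediate value theorem in $x^1$. It is therefore strongly $\rho$-locally controllable.

Let the loss be $\frac12+y_t^1-x_t^1$, clipped to $[0,1]$. Given the past and $x_t$, its mean lies in $[\frac12-b,\frac12-\frac b3]$, where $b=b(x_t,y_{t-1})$. Indeed, this mean is $\frac12$ at $b=0$, and its derivative in $b$ is $-\Pr(|w_t^1-b|\le\frac12)\in[-1,-\frac13]$.

For $t\ge1$, the conditional density of $y_t$ is at most $1$ everywhere and at least a positive constant on $\Y$. Consider the policy that plays the center of $a(c)$ whenever the state is in $c$. In each round after the first it has $b\ge\epsilon/4$ with constant probability. Its expected loss is thus at most $T/2-c_1\epsilon T$, where $c_1>0$ depends only on $n_y$.

Now fix any algorithm, and let $N_{c,a}$ count the rounds with $(x_t,y_{t-1})\in a\times c$. Its expected loss is at least $T/2-\epsilon\sum_c\E N_{c,a(c)}$. The number of visits to $c$ is stochastically dominated by $1+\mathrm{Bin}(T,\epsilon^{n_y})$. For large $T$, it has mean at most $U=2T\epsilon^{n_y}$ and exceeds $U$ with probability at most $1/T$.

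Fix $c$ and all $a(c')$ for $c'\ne c$. Let $\E_a$ refer to the system with $a(c)=a$, and let $\E_0$ refer to the system in which $b$ vanishes over $c$. The relative entropy of the latter interaction with respect to the former is at most $\epsilon^2\E_0N_{c,a}$. Pinsker's inequality, applied to $\min\{N_{c,a},U\}$, gives
\[
\E_aN_{c,a}\le1+\E_0N_{c,a}+U\epsilon\sqrt{\E_0N_{c,a}}.
\]
Average over the $\epsilon^{-n_x}$ values of $a$, using $\sum_a\E_0N_{c,a}\le U$, and then sum over $c$:
\[
\sum_c\E N_{c,a(c)}\le\epsilon^{-n_y}+2T\epsilon^{n_x}+2T\sqrt{2T\epsilon^{n+2}}.
\]
For large $C$ and $T$ this is at most $c_1T/2$. The regret, averaged over $F$, is then at least $c_1\epsilon T/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:steer}: Steering Learners}\label{app:steer}

\begin{proof}[Proof of Theorem~\ref{thm:steer}]
\emph{Upper bound.} For each type, the opponent's next mixed strategy is determined by our past actions, and it is a state for that type's dynamics. By the assumption on $B$, one round can move it to any point of the simplex within distance $\theta$. Let $H=\lceil\sqrt2/\theta\rceil$. We can sample the state that a given policy would produce after $H$ rounds, and move to it in $H$ equal steps. Proposition~\ref{prop:meet} with $\alpha=1$ gives $\tau=H$. Theorem~\ref{thm:main}, with $d<k$ and $M\le kN$, proves the bound.

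\emph{Lower bound.} Give the opponent two actions and step size $\theta$, and let the rows of $B$ be $0,\pm2e_1,\pm2e_2$. Identify $q_t$ with the probability of the first action, and let $q_1=1/2$. If $x_t$ places total weight $\omega_t$ on the nonzero rows, then $|q_{t+1}-q_t|\le\theta\omega_t$.

Let $\xi_t$ be fair signs that are constant on blocks of $\lfloor1/\theta\rfloor$ rounds and independent across blocks. Encode the opponent's actions as $y=1$ and $y=-1$, and take the loss
\[
f_t(x_t,y_t)=\frac{\omega_t}2+\frac{1+\xi_ty_t}4.
\]
This is linear in $x_t$ and lies in $[0,1]$, so it arises from an admissible matrix $A_t$. Its mean is $\frac14+\frac12\E\omega_t+\frac12\E[\xi_t(q_t-\frac12)]$.

Let $q$ be the opponent's strategy in the first round of a block. It is independent of the block's sign, so $\E[\xi_t(q-\frac12)]=0$. Summing over the block gives $\sum_t|q_t-q|\le\lfloor1/\theta\rfloor\,\theta\sum_t\omega_t\le\sum_t\omega_t$. Every algorithm therefore has expected loss at least $T/4$.

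The two benchmark policies move $q_t$ to $0$ or to $1$, which takes $\lceil1/(2\theta)\rceil\le1/\theta$ rounds, and then play the zero row. Given the signs, the better of them has expected loss at most $T/4-\frac14|\sum_t\xi_t|+1/\theta$. By Khintchine's inequality, $\E|\sum_t\xi_t|=\Omega(\sqrt{T/\theta})$. This dominates $1/\theta$ once $\theta T$ exceeds a large enough constant.
\end{proof}

\end{document}
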